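# A Short Proof of the Threshold Mechanism for Coded Machine Learning under Per-Row Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded machine learning, a platform buys computation from workers who differ in speed and in cost. Ding, Fang, Duan, and Huang stated that it should hire the worker types whose cost-performance ratio is below a threshold, whether or not it knows their costs. This paper gives proofs of a few lines, in their large-population model of the runtime, by measuring rewards per returned row. Their complete-information theorem is proved as stated. Their main theorem, on private costs, needs one correction, because its rewards can violate incentive compatibility under the misreport payoff printed in their paper. We prove its full conclusion, for all positive parameters, when a worker's report selects his price per row. We also show that this correction is forced: no other misreport reward that depends only on the true performance, the claimed performance, and the claimed (positive) reward makes the theorem true. Finally, we solve the problem as printed.

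**Index Terms:** coded computation, incentive mechanisms, piece rates, incomplete information

## I. Introduction

### A. Background and Motivations

A distributed computation is often held up by its slowest workers. Coding reduces this delay [2]. To multiply a matrix with $r$ rows by a vector, the platform distributes more than $r$ coded rows and decodes once any $r$ inner products have come back.

Workers must be paid for their time, so the platform has to choose whom to hire. With $M$ worker types, there are $2^M-1$ candidate sets. Ding, Fang, Duan, and Huang [1] proposed ranking the types by a cost-performance ratio and hiring an initial segment of the ranking. Their Theorem 1 treats known costs. Their main result, Theorem 2, treats private costs, which add $M(M-1)$ incentive constraints. This raises our first question.

**Question 1.** *Can the threshold rule be proved directly, without exchanging types between sets or reducing the system of incentive constraints?*

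There is also a difficulty in the statement. In [1, Eqs. (2) and (14)], a worker who claims type $j$ receives the expected reward of type $j$, however fast he is. Incentive compatibility then forces equal rewards, whereas those of [1, Theorem 2] are proportional to performance. This raises a second question.

**Question 2.** *For which misreport payoff is the main theorem true?*

### B. Contributions

- *A direct proof of the main theorem under per-row payments:* The cost-performance ratio is a worker's cost per returned row, and the platform always buys $r$ rows. The last hired type therefore bounds both the payment and the runtime from below. A single posted price attains both bounds (Theorem 2).
- *The necessary correction:* With the printed payoff, the theorem fails already for two types (Section V-A). Among misreport rewards determined by the two performances and the claimed positive reward, only the per-row rule makes it true (Proposition 2). This payoff is our only change to the theorem. Its threshold, targeted set, and rewards stay the same. We also solve the printed problem (Proposition 3).
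- *The supporting results:* We prove the complete-information theorem (Theorem 1). The inequality $e^{-u}\ge 1-u$ gives the load assignment (Lemma 1) and, under the runtime approximation of [1], the MDS recovery threshold (Proposition 1). Chebyshev's inequality gives the asymptotic runtime (Lemma 2). No result of [1] is used.

### C. Related Work

Lee et al. [2] introduced MDS-coded matrix multiplication and found the runtime-optimal recovery threshold. Reisizadeh et al. [3] found the asymptotically optimal loads for heterogeneous workers by maximizing the expected number of returned rows. Lemmas 1 and 2 are essentially their results. Their proof passes through two auxiliary optimization problems and a decomposition into three events, which we avoid. Ng et al. [4] studied incentives for coded computing through all-pay auctions.

Worker selection with known costs is a hyperbolic 0–1 program [5]. Our proof of Theorem 1 is Dinkelbach's linearization [6], which is also a standard way to show that revenue-ordered assortments are optimal under the logit model [7], [8]. We claim no novelty for this method. Sorting by cost per unit of value and paying in proportion to value is likewise familiar in procurement, for example from Singer's proportional-share rule [9].

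The model and the threshold formulas are due to Ding et al. [1], who defer their proofs to a technical report. Neither that report nor their journal article [10] was available to us. We therefore cannot compare the proofs line by line, and those texts may already use the per-row payoff or a similar argument.

Section II gives the model. Sections III and IV treat complete and incomplete information. Section V examines the misreport payoff, and Section VI concludes. The two theorems are proved where they are stated, and the longer supporting proofs are in the appendices.

## II. System Model and Preliminaries

### A. Platform and Worker Modeling

Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Each type $m\in\mathcal M=[M]$ has $N_m\ge1$ workers, a cost $c_m>0$ per unit time, and performance parameters $\mu_m,a_m>0$.

Finishing times are independent. A type-$m$ worker with a load of $\ell$ rows returns all of them by time $t$ with probability $F_m(t/\ell)$, where
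$$F_m(x)=\bigl(1-e^{-\mu_m(x-a_m)}\bigr)^+ .$$
Loads are real numbers, as in [1], [3]. The overall runtime $T$ is the first time at which at least $r$ rows have been returned.

The function $e^{\mu_m(x-a_m)}-1-\mu_mx$ is convex, negative at $0$, and tends to infinity. It thus has a unique positive zero $\lambda_m$, and $\lambda_m>a_m$. The *performance* and the *cost-performance ratio* of type $m$ are
$$\phi_m=\frac{\mu_m}{1+\mu_m\lambda_m},\qquad \Omega_m=\frac{c_m}{\phi_m}.$$
We number the types so that $\Omega_1\le\dots\le\Omega_M$, with ties allowed. For a nonempty set $\mathcal S\subseteq\mathcal M$, put
$$\Phi(\mathcal S)=\sum_{m\in\mathcal S}N_m\phi_m,\qquad \Phi_n=\Phi([n]),\qquad \tau=\tau(\mathcal S)=\frac r{\Phi(\mathcal S)}.$$
By definition,
$$\sum_{m\in\mathcal S}N_m\phi_m\tau=r. \tag{1}$$

### B. Information Scenarios and Game Formulation

The platform knows the list of types, their sizes, and each worker's performance parameters. Under *complete information* it also knows each worker's cost. Under *incomplete information* it does not.

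In Stage I, the platform announces a nonempty targeted set $\mathcal S$ and expected rewards $\boldsymbol p\in[0,\infty)^M$. In Stage II, each worker chooses a report, and he joins if his expected payoff is nonnegative.

As in the optimization problems of [1], the expected runtime is taken to be $\tau(\mathcal S)$, and a misreport does not change it. Lemma 2 justifies this value. A truthful type-$m$ worker has payoff $p_m-c_m\tau$. Given weights $\gamma_1,\gamma_2>0$, the platform's cost is
$$W(\boldsymbol p,\mathcal S)=\gamma_1\tau+\gamma_2\sum_{m\in\mathcal S}N_mp_m .$$

## III. Optimal Mechanism under Complete Information

### A. Loads and Runtime

The first lemma explains what $\phi_m$ measures.

**Lemma 1.** *For $x>0$ we have $F_m(x)\le\phi_mx$, with equality exactly at $x=\lambda_m$. Hence a type-$m$ worker returns at most $\phi_mt$ rows in expectation by time $t>0$, and the load $t/\lambda_m$ attains this bound.*

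*Proof.* For $x<a_m$ we have $F_m(x)=0$. For $x\ge a_m$, the definition of $\lambda_m$ and $e^{-u}\ge1-u$ give
$$F_m(x)=1-\frac{e^{-\mu_m(x-\lambda_m)}}{1+\mu_m\lambda_m}\le\frac{\mu_mx}{1+\mu_m\lambda_m},$$
with equality only at $x=\lambda_m$. The expected return under load $\ell$ is $\ell F_m(t/\ell)$. ∎

**Lemma 2.** *Fix the types' performance parameters, and let the number of hired workers tend to infinity. Uniformly over load assignments, $\mathbb E[T]\ge(1-o(1))\tau$. Under the loads $\ell_m=\tau/\lambda_m$, we have $\mathbb E[T]=(1+o(1))\tau$, and a hired type-$m$ worker returns $(1+o(1))\phi_m\tau$ rows in expectation by time $T$.*

Appendix I contains the proof. This lemma motivates the model, and the proofs of the theorems do not depend on it.

In one round, a type-$m$ worker thus spends $c_m\tau$ and returns $\phi_m\tau$ rows. So $\Omega_m$ is his *cost per returned row*, and (1) says that every targeted set supplies the same $r$ rows.

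### B. Worker Selection and Rewards

**Definition 1 (Individual Rationality, IR).** A mechanism $(\boldsymbol p,\mathcal S)$ satisfies IR if $p_m\ge c_m\tau$ for all $m\in\mathcal S$.

**Problem 1.** Minimize $W(\boldsymbol p,\mathcal S)$ subject to IR.

**Theorem 1** ([1, Theorem 1]). *Let*
$$n^\circ=\max\Bigl\{n\in\mathcal M:\ \Omega_n\le\frac{\gamma_1+\gamma_2\sum_{m\le n}N_mc_m}{\gamma_2\Phi_n}\Bigr\}. \tag{2}$$
*Problem 1 is solved by $\mathcal S=[n^\circ]$, with $p_m=c_mr/\Phi_{n^\circ}$ for $m\le n^\circ$ and $p_m=0$ otherwise.*

*Proof.* The continuous function $G(x)=\sum_{m\in\mathcal M}N_m(x\phi_m-c_m)^+$ vanishes up to $\Omega_1$ and then increases strictly to infinity. Choose $\theta>\Omega_1$ with $G(\theta)=\gamma_1/\gamma_2$. The test in (2) reads $G(\Omega_n)\le G(\theta)$, so $[n^\circ]=\{m:\Omega_m\le\theta\}$. Under IR,
$$W\ \ge\ \gamma_2\tau\Bigl(G(\theta)+\sum_{m\in\mathcal S}N_mc_m\Bigr)\ \ge\ \gamma_2\tau\sum_{m\in\mathcal S}N_m\theta\phi_m\ =\ \gamma_2\theta r .$$
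Both inequalities are equalities for the stated mechanism. ∎

## IV. Optimal Mechanism under Incomplete Information

### A. Workers Who Differ in Performance and Cost

*1) Workers' decisions in Stage II:* Since type $j$ returns $\phi_j\tau$ rows, the reward $p_j$ amounts to a *price per row*
$$q_j=\frac{p_j}{\phi_j\tau}.$$
A report selects a price. It does not change the worker's performance or his load, which the platform sets from his known parameters. A type-$m$ worker who reports type $j$ therefore has payoff
$$U(m,j)=\phi_m\tau\,(q_j-\Omega_m)=\frac{\phi_m}{\phi_j}\,p_j-c_m\tau . \tag{3}$$
The formula printed in [1] lacks the factor $\phi_m/\phi_j$. The two formulas agree for truthful reports, and for misreports between types of equal performance. Section V shows that the theorem needs this factor.

*2) Platform's decisions in Stage I:* The platform must now also discourage misreports.

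**Definition 2 (Incentive Compatibility, IC).** A mechanism satisfies IC if $U(m,m)\ge U(m,j)$ for all $m,j\in\mathcal M$.

**Problem 2.** Minimize $W(\boldsymbol p,\mathcal S)$ subject to IR and IC.

**Theorem 2** ([1, Theorem 2], with the payoff (3)). *Let $n^*$ be any minimizer over $\mathcal M$ of*
$$f(n)=\frac{\gamma_1}{\Phi_n}+\gamma_2\Omega_n .$$
*Under the per-row payoff (3), Problem 2 is solved by*
$$\mathcal S=[n^*],\qquad p_m=\phi_m\frac{r\,\Omega_{n^*}}{\Phi_{n^*}}\quad(m\in\mathcal M). \tag{4}$$
*The minimum cost is $rf(n^*)$, and exactly the types in $[n^*]$ choose to participate.*

*Proof.* Take any feasible $(\boldsymbol p,\mathcal S)$ and let $n=\max\mathcal S$. For each $m\in\mathcal S$, IC gives $q_m\ge q_n$, and IR gives $q_n\ge\Omega_n$. By (1), the total payment is
$$\sum_{m\in\mathcal S}N_m\phi_m\tau\,q_m\ \ge\ r\,\Omega_n .$$
Since $\mathcal S\subseteq[n]$, we also have $\tau\ge r/\Phi_n$. Hence $W\ge rf(n)\ge rf(n^*)$.

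In (4), every price equals $\Omega_{n^*}$. So IC holds, the cost is $rf(n^*)$, and type $m$ has payoff $\phi_m\tau(\Omega_{n^*}-\Omega_m)$ whatever he reports. This is nonnegative for $m\le n^*$, which is IR. It is negative for $m>n^*$, since $\Omega_m=\Omega_{n^*}$ would give $f(m)<f(n^*)$. ∎

The threshold and the mechanism (4) are those of [1, Eqs. (18)–(20)]. The platform can implement them without asking for reports, by posting the price $\Omega_{n^*}$ per row.

**Remark 1.** The lower bound uses one IR constraint and $|\mathcal S|-1$ IC constraints, all inside $\mathcal S$. The theorem therefore also holds when reports are limited to targeted types, as in [1, footnote 4]. Once the types are sorted, running sums give $n^\circ$ and $n^*$ in $\mathcal O(M)$ operations.

### B. Workers Who Differ Only in Cost

Suppose that all types share $(\mu,a)$, and drop the subscripts on $F,\lambda,\phi$. Then (3) coincides with the printed payoff, so no correction is involved.

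The platform now uses a $(\nu,k)$-MDS code, where $\nu=\sum_{m\in\mathcal S}N_m$, and it also chooses the recovery threshold $k$. Following [1], we treat $k\in(0,\nu)$ as real and replace $\tau$ in the cost and the payoffs by the large-$\nu$ runtime
$$t(\nu,k)=\frac rk\Bigl(a+\frac1\mu\log\frac{\nu}{\nu-k}\Bigr). \tag{5}$$

**Proposition 1** ([1, Proposition 1]). *In this setting, let $n^*$ minimize $\gamma_1/\sum_{m\le n}N_m+\gamma_2c_n$. Subject to IR and IC, it is optimal to target $[n^*]$, to choose $k=\alpha\nu$, and to offer every type $c_{n^*}t(\nu,\alpha\nu)$, where*
$$\alpha=F(\lambda)=1+\frac1{W_{-1}(-e^{-a\mu-1})}$$
*and $W_{-1}$ denotes the lower real branch of the Lambert function.*

Appendix II derives this from Lemma 1 and Theorem 2.

## V. The Role of the Misreport Payoff

### A. A Numerical Counterexample to the Printed Statement

Any performance $\phi>0$ can occur: the parameters $\mu=2\phi$ and $a=(1-\log2)/\mu$ give $\lambda=1/\mu$ and performance $\phi$. Take two types with
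$$(N_1,\phi_1,c_1)=(1,4,4),\qquad (N_2,\phi_2,c_2)=(8,1,2),$$
and let $r=\gamma_1=12$ and $\gamma_2=1$. Then $(\Omega_1,\Omega_2)=(1,2)$, $f(1)=4$, and $f(2)=3$. Mechanism (4) hires both types, with $\tau=1$, $\boldsymbol p=(8,2)$, and cost $36$.

Under the printed payoff $p_j-c_m\tau$, type 2 gains $6$ by claiming type 1, so (4) is infeasible. The targeted set is wrong too. IC forces $p_1=p_2$, and the least costs of $\{1\}$, $\{2\}$, and $\{1,2\}$ are $48$, $42$, and $48$. The unique optimal set is $\{2\}$, which is not an initial segment.

One might instead keep the printed payoff and allow only reports with the worker's own $(\mu,a)$, as [1, footnote 5] suggests. Then no misreport is possible in this example, and $\boldsymbol p=(4,2)$ hires both types at cost $32$. Mechanism (4) is now feasible but not optimal.

Multiplying $N_1,N_2,r,\gamma_1$ by a common integer multiplies all these costs by that integer. Both failures thus persist in large populations.

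### B. Uniqueness of the Correction

Write $h_m=(\mu_m,a_m)$, and let $\phi(h)$ be the performance given by parameters $h$. Suppose that a type-$m$ worker who reports $j\ne m$ has payoff $R(h_m,h_j,p_j)-c_m\tau$, where $R$ is an arbitrary fixed real function.

**Proposition 2.** *Under this payoff, mechanism (4) solves Problem 2 in every instance if and only if*
$$R(h,h',p)=\frac{\phi(h)}{\phi(h')}\,p\qquad\text{for all }h,h'\text{ and all }p>0. \tag{6}$$

Appendix III contains the proof. Within this class of payoffs, Theorem 2 is therefore the only true form of the main theorem of [1].

### C. Solution of the Printed Problem

The argument for Theorem 1 also solves both variants in Section V-A. Partition $\mathcal M$ into groups, and let a type-$m$ worker report any type $j$ in his own group, with payoff $p_j-c_m\tau$. A single group gives [1, Problem 3] as printed. Grouping by $(\mu,a)$ gives the second variant. Define
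$$H(x)=\sum_{\text{groups }g}\ \max_{j\in g}\sum_{m\in g:\ c_m\le c_j}N_m(x\phi_m-c_j)^+ .$$

**Proposition 3.** *Choose $\theta$ with $H(\theta)=\gamma_1/\gamma_2$, and let $j_g$ attain the maximum for group $g$ at $x=\theta$. Subject to IR and to IC within groups, the minimum of $W$ is $\gamma_2\theta r$. It is attained by*
$$\mathcal S=\bigcup_g\{m\in g:\ c_m\le c_{j_g}\le\theta\phi_m\},\qquad p_m=c_{j_g}\tau(\mathcal S)\quad(m\in g).$$

Appendix IV contains the proof. Here each group has two thresholds, one on cost and one on performance. As in the printed problem, the constraints do not require untargeted types to prefer staying out.

## VI. Conclusion

This paper proved the threshold theorems of Ding et al. by reading the cost-performance ratio as a cost per returned row. The complete-information theorem and the MDS result hold as stated, in their runtime models. The private-cost theorem is false with the printed misreport payoff. It holds for all positive parameters when reports select prices per row, and its proof then consists of two lower bounds that one posted price attains.

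## Appendix I: Proof of Lemma 2

Let $\nu$ be the number of hired workers. Dividing $r$, all loads, and all times by $\tau$, we may assume that $\tau=1$ and $r=\Phi(\mathcal S)\ge\nu\min_m\phi_m$. Let worker $i$ have load $\ell_i$ and finishing time $T_i$, and put
$$Y(t)=\sum_i\ell_i\mathbf 1\{T_i\le t\}.$$
Then $T\le t$ if and only if $Y(t)\ge r$. Fix $\varepsilon\in(0,1)$. The implied constants below depend only on $\varepsilon$ and the performance parameters.

*Arbitrary loads.* A type-$m$ worker can finish by time $1$ only if his load is at most $1/a_m$. The independent summands of $Y(1-\varepsilon)$ are thus uniformly bounded, and its variance is $O(\nu)$. By Lemma 1, its mean is at most $(1-\varepsilon)r$. Chebyshev's inequality gives
$$\Pr(T\le1-\varepsilon)=O(1/\nu), \tag{7}$$
so $\mathbb E[T]\ge1-\varepsilon-O(1/\nu)$.

*The loads $1/\lambda_m$.* Now $\mathbb E[Y(1)]=r$ by Lemma 1. Each $F_m$ is strictly increasing beyond $a_m$. Hence there is a $\delta>0$, independent of $\nu$, such that $\mathbb E[Y(t)]\ge(1+\delta)r$ for all $t\ge1+\varepsilon$. For such $t$, Chebyshev's inequality gives
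$$\Pr(T>t)\le\frac{\operatorname{Var}Y(t)}{(\delta r)^2}\le\frac{\sum_i\ell_i^2\Pr(T_i>t)}{(\delta r)^2}. \tag{8}$$
Integrating over $t\ge1+\varepsilon$ yields
$$\mathbb E[T]\le1+\varepsilon+\frac{\sum_i\ell_i^2\,\mathbb E[T_i]}{(\delta r)^2}=1+\varepsilon+O(1/\nu).$$
Since $\varepsilon$ is arbitrary, both claims about $\mathbb E[T]$ follow.

By (7) and (8), $T\to1$ in probability. For a worker $i$ of type $m$, the time $T_i$ has a fixed continuous distribution, so $\Pr(T_i\le T)\to F_m(\lambda_m)$. His expected return tends to $F_m(\lambda_m)/\lambda_m=\phi_m$. ∎

## Appendix II: Proof of Proposition 1

Let $x$ be the expression in parentheses in (5), so that $k=\nu F(x)$. By Lemma 1,
$$t(\nu,k)=\frac{rx}{\nu F(x)}\ge\frac r{\nu\phi}=\tau,$$
with equality exactly when $k=\nu F(\lambda)$. Moving to this $k$ and multiplying all rewards by $\tau/t(\nu,k)\le1$ preserves IR and IC and does not raise the cost. So we may assume that the runtime is $\tau$.

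Theorem 2 now applies. It gives $\phi f(n)=\gamma_1/\sum_{m\le n}N_m+\gamma_2c_n$ and the rewards $c_{n^*}\tau$.

Finally, put $u=1+\mu\lambda>1$. The equation for $\lambda$ reads $-ue^{-u}=-e^{-a\mu-1}$. Thus $-u=W_{-1}(-e^{-a\mu-1})$, and $F(\lambda)=1-1/u$ has the stated form. ∎

## Appendix III: Proof of Proposition 2

The proof of Theorem 2 considers only reports of types with a positive reward, so (6) is sufficient.

For necessity, fix $h_1,h_2$ and $p>0$. Take two types with these parameters and $N_1=N_2=r=\gamma_2=1$, and let $\tau=1/(\phi_1+\phi_2)$. Choose $c_2=p/\tau$, then $c_1>0$ with $\Omega_1<\Omega_2$, and then $\gamma_1$ so large that $f(2)<f(1)$. Mechanism (4) hires both types and pays
$$p_2=p,\qquad p_1=p\,\phi_1/\phi_2>c_1\tau .$$
Its feasibility gives
$$R(h_1,h_2,p)\le p\,\phi(h_1)/\phi(h_2), \tag{9}$$
and this holds for all $h_1,h_2$ and all $p>0$.

Suppose that (9) is strict for some triple. In the corresponding instance, both constraints of type 1 are slack, so they still hold after $p_1$ is lowered slightly to some $p_1'>0$. The IR constraint of type 2 is unchanged. Its IC constraint also holds, because (9) gives $R(h_2,h_1,p_1')\le p_1'\phi_2/\phi_1<p_2$. The cost has fallen, which contradicts the optimality of (4). ∎

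## Appendix IV: Proof of Proposition 3

The function $H$ is continuous, vanishes at $0$, and tends to infinity, so $\theta$ exists. IC says that rewards are constant on each group.

Take a feasible mechanism and a group $g$ that meets $\mathcal S$. Let $j$ be a type of largest cost in $\mathcal S\cap g$. Every $m\in\mathcal S\cap g$ has $c_m\le c_j$ and $p_m=p_j\ge c_j\tau$. Hence $\sum_{m\in\mathcal S\cap g}N_m(\theta\phi_m-p_m/\tau)$ is at most the term of $g$ in $H(\theta)$. The terms of the remaining groups are nonnegative, so
$$\sum_{m\in\mathcal S}N_m\Bigl(\theta\phi_m-\frac{p_m}\tau\Bigr)\le H(\theta)=\frac{\gamma_1}{\gamma_2}.$$
Multiplying by $\gamma_2\tau$ and using (1) gives $W\ge\gamma_2\theta r$.

The stated set is nonempty because $H(\theta)>0$. The stated mechanism satisfies IR and IC, and it makes the displayed inequality an equality. ∎
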